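# Selecting Graph Fact Checking Rules in $p$ Passes: The Worst-Case Loss Is $(\pi^2/32+o(1))/p$ for Large $k$

Claude

*Autonomous unpublished manuscript*

Graph fact checking rules (GFCs) are selected from a stream of patterns by maximizing a sum of square roots that rewards significance and diversity. This article determines how quickly further passes improve the selection, when rules meet a support threshold $\sigma>0$ and the number $k$ of selected rules is large in terms of $1/\sigma$ and the number $p$ of passes. First, we give a $p$-pass algorithm that stores $k\cdot\mathrm{poly}(p/\sigma)$ rules and has expected approximation ratio $1-(\pi^2/32+o(1))/p$, uniformly in $\sigma$. Second, we show that the constant $\pi^2/32$ is optimal in the worst case over $\sigma$. When $\sigma$ is small in terms of $p$ and only diversity counts, a better constant requires memory polynomial in the stream length, for any algorithm that returns only streamed rules.

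CCS Concepts: • **Information systems** → **Data cleaning**; • **Theory of computation** → **Streaming models**

Additional Key Words and Phrases: Fact checking, rule selection, pass complexity

## 1 INTRODUCTION

A graph fact checking rule predicts a missing edge of a knowledge graph from a pattern around its endpoints. Lin et al. [12] generate such rules in a stream, discard those with support below $\sigma$, and select $k$ of the rest. Their selection guarantees are those of a general monotone submodular function: $\frac12-\epsilon$ in one pass, and $1-\frac1e$ in $k$ passes. The support threshold plays no part in these ratios, although it changes the nature of the task.

*Example 1.* Split the true facts into ten equal groups, and suppose that each group is the cover set of $k$ rules. All supports equal $0.1$. Taking $k$ rules for one group gives diversity about $0.032\sqrt k$, whereas taking $k/10$ for each group gives $0.1\sqrt k$. For $k=200$, the better solution covers each fact twenty times.

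The task in this example is to balance loads on facts, and no single rule matters much. Ratios close to 1 are therefore plausible. This raises a question: how many passes does a small-memory algorithm need to come within a factor $1-\epsilon$ of the best rule set?

**Contributions.** For large $k$, in the worst case over $\sigma>0$, the answer is $(\pi^2/32+o(1))/\epsilon$.

*A multipass algorithm.* We develop a sieve that keeps an accumulated load and an accumulated price for each fact (Section 3). Up to an arbitrarily small error for large $k$, a simple parameter schedule gives ratio $\sqrt{p/(p+1)}$. This exceeds $1-\frac1e$ already for one pass. A second schedule reduces the loss from about $1/(2p)$ to about $\pi^2/(32p)$.

*A matching lower bound.* We show that the latter constant cannot be improved, even with unlimited time and free access to the graph (Section 4). The bound concerns selection from a given stream. Its instances have significance zero and a support threshold that depends on $p$.

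**Related work.** Three lines of work are closest to ours.

*Streaming submodular maximization.* Sieve streaming [1] has ratio $\frac12-\epsilon$, which Feldman et al. [6] proved optimal for one pass. Several passes approach $1-\frac1e$ [13, 14], and this is the small-memory limit for any constant number of passes [13]. Hajiaghayi et al. [8] show that the remaining gap is $\Theta(1/p)$. Their lower bound on the gap is $1/(20000p)$, for subquadratic memory and polynomially many value queries. For our objective the limit is 1, and we identify the leading constant of the gap. Our hard streams adapt the hidden sets and decoys of [6], nested in a tree as in [8]. The memory argument is the pass elimination method of Guha and McGregor [7].

*Concave coverage.* The square-root diversity reward is due to Lin and Bilmes [11]. Without a support threshold, the optimal polynomial-time ratio for unweighted square-root coverage is about $0.773$, unless P = NP [3]. Faster algorithms appear in [5], and concave relaxations with rounding are also studied in [2]. These algorithms are offline.

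*Iterative and online optimization.* The Frank–Wolfe method has error $O(1/p)$ after $p$ iterations, with a constant governed by curvature [9]. The square root has unbounded curvature, so this bound does not give a guarantee uniform in $\sigma$. Our first schedule uses the Frank–Wolfe averaging weights. Prices that fall with the load follow online allocation with concave returns [4], and mixing two solutions to meet a budget follows [10].

## 2 RULE SELECTION OVER PATTERN STREAMS

**Rules and scores.** We use the definitions of [12]. Let $\Gamma^+$ be the true training facts of a triple pattern $r(x,y)$. A rule $\varphi:P(x,y)\to r(x,y)$ *covers* a fact if its subject and object match the anchored nodes of $P$. Its support $\mathsf{supp}(\varphi)$ is the fraction of $\Gamma^+$ that it covers. Its significance $\mathsf{sig}(\varphi)$ is a G-test score, which we take normalized to $[0,1]$. It is zero when $\varphi$ covers equal fractions of the true and false facts. A rule set has score
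$$\mathsf{cov}(\mathcal S)=\Big(\sum_{\varphi\in\mathcal S}\mathsf{sig}(\varphi)\Big)^{1/2}+\frac1{|\Gamma^+|}\sum_{t\in\Gamma^+}\Big(\sum_{\varphi\in\mathcal S\text{ covers }t}\mathsf{supp}(\varphi)\Big)^{1/2}.$$
The second term is the *diversity*.

**Problem statement.** The input is a stream $\mathcal P$ of at least $k$ distinct rules, each with support at least $\sigma$. A rule arrives with its significance and cover set. An algorithm reads the stream $p$ times and must always return at most $k$ of its rules. We write $\mathrm{OPT}$ for the best score of such a set.

**Loads.** Add an index $0$ to $\Gamma^+$. For a vector $z$ on these indices, put
$$\langle z\rangle=z(0)+|\Gamma^+|^{-1}\sum_{t\in\Gamma^+}z(t).$$
Thus $\langle 1\rangle=2$. Operations on vectors are coordinatewise.

Set $w_\varphi(0)=\mathsf{sig}(\varphi)$. Set $w_\varphi(t)=\mathsf{supp}(\varphi)$ if $\varphi$ covers $t$, and $w_\varphi(t)=0$ otherwise. The *load* of $f\in[0,1]^{\mathcal P}$ is $A(f)=\frac1k\sum_\varphi f_\varphi w_\varphi$. Identifying sets with indicator vectors gives $\mathsf{cov}(\mathcal S)=\sqrt k\,\langle\sqrt{A(\mathcal S)}\rangle$.

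Fix an optimal set $\mathcal O$ of size $k$, with load $A^*$. Since $A^*\le1$,
$$\mathrm{OPT}/\sqrt k=\langle\sqrt{A^*}\rangle\ge\langle A^*\rangle\ge\sigma^2.\tag{1}$$

**Lemma 2.1 [Rounding].** *If $\sum_\varphi f_\varphi=k$, one can sample $k$ rules $\mathcal S$ from the support of $f$ with $\mathbb E\langle\sqrt{A(\mathcal S)}\rangle\ge\langle\sqrt{A(f)}\rangle-2/\sqrt k$.*

*Proof.* Dependent rounding [15] samples a $k$-set with marginals $f$ and pairwise nonpositive correlations. At each index, $A(\mathcal S)$ then has mean $A(f)$ and variance at most $A(f)/k$. Where $A(f)>0$, take expectations in $\sqrt{A(f)}-\sqrt{A(\mathcal S)}\le|A(f)-A(\mathcal S)|/\sqrt{A(f)}$. The right side has mean at most $1/\sqrt k$. □

## 3 COMPUTING TOP-$k$ GFCS IN $p$ PASSES

**Theorem 3.1.** *There are constants $\rho_p$, depending only on $p$, with*
$$\rho_p\ge\sqrt{\frac p{p+1}}\qquad\text{and}\qquad\rho_p\ge1-\frac{\pi^2/32+o(1)}p\quad(p\to\infty),$$
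*such that the following holds. Let $\gamma\in(0,1)$ and $k\ge(7p/(\gamma\sigma^2))^2$. There is a $p$-pass algorithm that*

1. *returns $k$ rules with expected score at least $(\rho_p-\gamma)\mathrm{OPT}$; and*
2. *stores $O(k\,(p/(\gamma\sigma^2))^5)$ rules.*

Taking $\gamma=p^{-2}$ gives the asymptotic guarantee in the abstract. We prove the theorem by describing the algorithm and then choosing its parameters.

### 3.1 Pricing Facts

Each index carries an accumulated load $s\ge0$ and an accumulated price $u$. For a triple $\omega=(a,b,q)$ with $a>0$ and $b,q\ge0$, define the potential
$$V_\omega(s,u)=\min_{v\ge0}\big\{a\sqrt{s+qv^2}-bv+uv^2\big\}.$$
We require $u>0$, except that $u=0$ is allowed when $b=q=0$. Informally, $v^2$ is the least favorable value of the unknown optimal load, and $qv^2$ is credit for the passes still to come.

For each $v$, the expression is jointly concave and nondecreasing in $(s,u)$. Hence so is $V_\omega$. For $s>0$ and a minimizer $v$, put
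$$D_\omega(s,u)=\frac a{2\sqrt{s+qv^2}}.$$
This is a supergradient of $V_\omega(\cdot,u)$ at $s$. It is therefore nonincreasing in $s$.

A *schedule* consists of triples $\omega_0,\dots,\omega_p$, all with $a\le2$, and weights $\lambda_1,\dots,\lambda_p\in(0,1]$ with sum $\Lambda$. The first triple has $b=q=0$. The last is $(a_p,b_p,0)$, with $a_p\sqrt\Lambda\ge1$. The *ratio* of the schedule is $b_p/(a_p\sqrt\Lambda)$. Step $j$ is *valid* at $(s,u)$ if
$$V_{\omega_j}\big(s,\ u+\lambda_jD_{\omega_{j-1}}(s,u)\big)\ge V_{\omega_{j-1}}(s,u).\tag{2}$$

### 3.2 Multipass Rule Selection

Put $\zeta=1/\lceil(7p/(\gamma\sigma^2))^2\rceil$, so that $\zeta\ge1/k$.

**Procedure Sieve.** Given vectors $s,u$, a triple $\omega$ and a weight $\lambda$, associate with each rule set $R$ the vectors
$$s^R=s+\lambda(A(R)+\zeta),\qquad g^R=\lambda D_\omega(s^R,u).$$
The *price* of $\varphi$ at $R$ is $\langle g^Rw_\varphi\rangle$. It can only fall as $R$ grows, and it is at most $a\sqrt{\lambda/\zeta}\le2/\sqrt\zeta$.

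The procedure uses thresholds $\tau=0,\zeta,2\zeta,\dots$, up to the first one above $2/\sqrt\zeta$. Each threshold has its own set $R$, initially empty. During one pass, an arriving rule joins $R$ if its price at $R$ is at least $\tau$ and $|R|<k/\zeta$. A set of size $k/\zeta$ is *full*.

The first set ends with at least $k$ rules, and the last ends empty. So some adjacent thresholds $\tau-\zeta$ and $\tau$ have sets $R'$ and $R$ with $|R'|\ge k>|R|$. The procedure returns these sets and the number $\alpha\in(0,1]$ with $(1-\alpha)|R|+\alpha|R'|=k$.

**Algorithm GFC_pass.** Start with $s=u=0$ and $f=0$. For $j=1,\dots,p$:

1. Obtain $(R,R',\alpha)$ from Sieve$(s,u,\omega_{j-1},\lambda_j)$.
2. Replace $(s,u)$ by $(1-\alpha)(s^R,u+g^R)+\alpha(s^{R'},u+g^{R'})$.
3. Add $\frac{\lambda_j}\Lambda\big((1-\alpha)\mathbf 1_R+\alpha\mathbf 1_{R'}\big)$ to $f$.

Finally, round $f$ by Lemma 2.1.

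**Performance analysis.** A pass holds $O(\zeta^{-3/2})$ sets of at most $k/\zeta$ rules, and two sets are retained from each earlier pass. This gives the storage bound of Theorem 3.1. All numerical state is determined by these sets.

**Lemma 3.2 [Guarantee of a Schedule].** *Suppose that each step is valid at every coordinate of the pairs $(s^R,u)$ and $(s^{R'},u)$ in its pass. If the schedule has ratio $\rho$, the expected score is at least $(\rho-\gamma)\mathrm{OPT}$.*

*Proof.* (1) Consider one pass, and put
$$\Phi(R)=\langle V_\omega(s+\lambda A(R),u)-V_\omega(s,u)\rangle.$$
Since $w_\varphi/k\le\zeta$, concavity shows that accepting $\varphi$ raises $k\Phi$ by at least its current price. Let $e_\varphi$ be its price at the final set $R$ of threshold $\tau$. Then
$$k\Phi(R)\ge\tau|R|+\sum_{\varphi\in R}(e_\varphi-\tau)^+.$$
If $R$ is not full, every rejected rule has $e_\varphi<\tau$, so
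$$k\langle g^RA^*\rangle=\sum_{\varphi\in\mathcal O}e_\varphi\le k\tau+\sum_{\varphi\in R}(e_\varphi-\tau)^+.$$
If $R$ is full, we still have $\langle g^RA^*\rangle\le2/\sqrt\zeta$. In both cases,
$$\Phi(R)-\langle g^RA^*\rangle\ge\tau\Big(\frac{|R|}k-1\Big)-\frac2{\sqrt\zeta}\mathbf 1[R\text{ is full}].\tag{3}$$

(2) Average (3) over the two returned sets, with weights $1-\alpha$ and $\alpha$. The threshold terms sum to $-\alpha\zeta(|R'|/k-1)\ge-\zeta$. Only $R'$ can be full, and then $\alpha\le\zeta$. The average is thus at least $-3\sqrt\zeta$.

For each returned set, validity and monotonicity give
$$\langle V_{\omega_j}(s^R,u+g^R)\rangle\ge\langle V_{\omega_{j-1}}(s,u)\rangle+\Phi(R).$$
By joint concavity, $\langle V_{\omega_j}(s,u)-uA^*\rangle$, evaluated after pass $j$, falls by at most $3\sqrt\zeta$ per pass. It starts at zero.

(3) Substitute $v=\sqrt{A^*}$ in the last potential. This gives
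$$\langle a_p\sqrt s-b_p\sqrt{A^*}\rangle\ge-3p\sqrt\zeta.$$
As $s=\Lambda(A(f)+\zeta)$, we obtain $\langle\sqrt{A(f)}\rangle\ge\rho\langle\sqrt{A^*}\rangle-(3p+2)\sqrt\zeta$. Rounding loses at most $2\sqrt\zeta$ more. The total error is at most $7p\sqrt\zeta\le\gamma\sigma^2$, and inequality (1) completes the proof. □

### 3.3 Choosing the Schedule

**Linear steps.** For $n\ge1$ and $M\in(0,1]$, set $q_j=0$ and
$$a_j=\frac{j+1}{n+1}\sqrt M,\qquad\lambda_j=\frac{2jM}{n(n+1)},\qquad b_j=\sqrt{\frac n{n+1}}\,(\lambda_1+\dots+\lambda_j).$$
The weights $\lambda_1,\dots,\lambda_n$ sum to $M$.

**Lemma 3.3 [Linear Steps].** *These $n$ steps are valid whenever $s>0$. After them, $u\sqrt s\ge M^{3/2}/4$ at every index.*

*Proof.* For each $v$, the expressions minimized on the two sides of (2) differ by
$$(a_j-a_{j-1})\sqrt s+\frac{\lambda_ja_{j-1}v^2}{2\sqrt s}-(b_j-b_{j-1})v.$$
This is nonnegative by the AM–GM inequality, because $(b_j-b_{j-1})^2=2\lambda_ja_{j-1}(a_j-a_{j-1})$.

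Loads increase and $s^{-1/2}$ is convex. Hence pass $j$ adds at least $\lambda_ja_{j-1}/(2\sqrt s)$ to $u$, where $s$ is the load after pass $n$. Summing gives $u\sqrt s\ge M^{3/2}\frac{2n+1}{6(n+1)}\ge M^{3/2}/4$. □

With $n=p$ and $M=1$, this is a schedule of ratio $\sqrt{p/(p+1)}$.

**Cosine steps.** Fix $\delta\in(0,\frac12)$. Begin with $n=\lceil\delta p\rceil$ linear steps, using $M=\delta^2$. Replace their last triple by $(1,b_*,1-M)$, where
$$b_*=1-M+M\sqrt{n/(n+1)}\ge1-\delta/(2p).$$
Step $n$ remains valid, since $\sqrt{s+(1-M)v^2}\ge\sqrt{Ms}+(1-M)v$ by Cauchy–Schwarz.

Put $\theta=\arccos(1-M)$, $\Delta=(\pi/2-\theta)/(p-n)$ and $\kappa=(1+\delta)/8$. For a constant $C>0$ and $i=1,\dots,p-n$, continue with
$$a_{n+i}=1+iC\Delta^2,\qquad b_{n+i}=b_*+i(2C-\kappa)\Delta^2,$$
$$q_{n+i}=\cos(\theta+i\Delta),\qquad\lambda_{n+i}=q_{n+i-1}-q_{n+i}+2C\Delta^2.$$

**Lemma 3.4 [Cosine Steps].** *There is $C=C(\delta)$ such that, for all large $p$, each cosine step is valid wherever $u\sqrt s\ge c:=\delta^3/4$.*

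*Proof.* (1) *Choice of $C$.* Consider
$$F(z,q)=\frac{1-q^2}{8(z^3-q^2)}\qquad\text{for }0\le q\le1-\delta^2,\quad z\ge\sqrt{q+c^2/2}.$$
On this domain $q^2/z^3\le\sqrt q$, so $z^3-q^2\ge\delta^2z^3/2$ and $F$ is bounded. Also $F\to\frac18$ as $z\to1$, uniformly in $q$. Outside any neighborhood of $z=1$, the function $(z-1)^2/z$ is bounded away from zero. We can therefore fix $C$ with
$$F(z,q)\le\kappa-\delta/16+C(z-1)^2/z.\tag{4}$$

Write a step as $(a,b,q)\to(a',b',q')$, with weight $\lambda$. All $O(\cdot)$ terms below depend only on $\delta$. We have $\Delta=\Theta(1/p)$, and $a,a',b,b'$ are $1+O(\Delta)$. Moreover, $q-q'=O(\Delta)$ and $\lambda^2=\Delta^2(1-q'^2)+O(\Delta^3)$.

(2) *The minimizer moves little.* Let $v$ be the minimizer on the right of (2), and put $X=s+qv^2$. Then $v>0$ and
$$aqv/\sqrt X+2uv=b.\tag{5}$$
For large $p$, this gives $\delta^2/4\le b-a\sqrt q\le2uv\le2$. In particular, $\sqrt s/v\ge u\sqrt s\ge c$.

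Put $u'=u+\lambda a/(2\sqrt X)$. The left side of (2) minimizes
$$\psi(\tilde v)=a'\sqrt{s+q'\tilde v^2}-b'\tilde v+u'\tilde v^2.$$
Let $v'$ be its minimizer. By (5) and $v/\sqrt s\le1/c$, the derivative of $\psi$ at $v$ is $O(\Delta)$. Its second derivative is everywhere at least $2u\ge\delta^2/(4v)$. Thus $v'=v(1+O(\Delta))$.

(3) *The cost of the step.* Put $Y=s+(q-\lambda)v'^2$, so that $Y=X(1+O(\Delta))>0$. Define
$$I=(a\sqrt Y-bv'+u'v'^2)-(a\sqrt X-bv+uv^2).$$
Eliminating $u$ with (5) gives the identity
$$I=\frac{b(v'-v)^2}{2v}-\frac{(Y-X)^2}{K_1},\qquad K_1=\frac{2\sqrt X(\sqrt X+\sqrt Y)^2}a.$$
Put $K_2=2vq^2(v+v')^2/b$ and $z=\sqrt{s+q'v'^2}/v'$. For large $p$, the pair $(z,q')$ lies in the domain of $F$, and
$$K_1-K_2=8v'^3(z^3-q'^2)(1+O(\Delta))>0.$$
Since $Y-X=q(v+v')(v'-v)-\lambda v'^2$, Cauchy–Schwarz yields
$$\frac{(Y-X)^2}{K_1}\le\frac{b(v'-v)^2}{2v}+\frac{\lambda^2v'^4}{K_1-K_2}.$$
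Hence $I\ge-\Delta^2v'\big(F(z,q')+O(\Delta)\big)$.

(4) *The change of parameters pays this cost.* We have $\sqrt Y=v'\sqrt{z^2-2C\Delta^2}\le v'(z-C\Delta^2/z)$. As $a\ge1$,
$$\psi(v')-(a\sqrt Y-bv'+u'v'^2)=a'zv'-a\sqrt Y-(b'-b)v'\ge\Delta^2v'\Big(\kappa+\frac{C(z-1)^2}z\Big).$$
Add the bound on $I$ and apply inequality (4). The left side of (2) exceeds the right by at least $\Delta^2v'(\delta/16-O(\Delta))$, which is positive for large $p$. □

*Proof of Theorem 3.1.* Loads and accumulated prices never decrease. Lemma 3.3 thus supplies the hypothesis of Lemma 3.4 throughout the cosine steps.

Put $e=(p-n)\Delta^2\le\pi^2/(4(p-n))$. Then $q_p=0$ and $\Lambda=1+2Ce$. The ratio of the schedule is
$$\frac{b_*+(2C-\kappa)e}{(1+Ce)\sqrt{1+2Ce}}=b_*-\kappa e+O(p^{-2})\ge1-\frac1p\Big(\frac\delta2+\frac{1+\delta}{1-\delta}\cdot\frac{\pi^2}{32}\Big)-O(p^{-2}).$$
Let $\delta$ tend to zero sufficiently slowly with $p$. Use the linear schedule whenever it is better or $p$ is too small for Lemma 3.4. Lemma 3.2 now gives the theorem. □

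*Remarks.* The proof allows arbitrary significance values in $[0,1]$. It therefore also covers the rounded score of [12].

## 4 A MATCHING LOWER BOUND

**Theorem 4.1.** *For every $\delta>0$ and every sufficiently large $p$, there are $\sigma,c>0$ with the following property. For all sufficiently large $k$ and $m$, there is a knowledge graph with $O_{p,\delta}(k\log(km))$ training facts on which every randomized $p$-pass algorithm with at most $cm$ bits of memory has*
$$\mathbb E\,\mathsf{cov}(\mathcal S)\le\Big(1-\frac{\pi^2/32-\delta}p\Big)\mathrm{OPT}$$
*on some stream. The stream has at most $km^p$ rules, each with a two-edge pattern, support at least $\sigma$, and significance zero. The algorithm may access the graph and the training facts freely.*

A better constant thus needs $\Omega_{p,\delta}((|\mathcal P|/k)^{1/p})$ bits. We first establish a numerical gap, then realize it by rules, and finally show that $p$ passes cannot find the good rules.

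### 4.1 Lifetimes of Facts

Fix $\eta\in(0,1)$ and an integer $L\ge2$. Put $\eta_d=\eta$ for $d<L$, and $\eta_L=1$. A *lifetime* is a random $U\in[L]$ with $\Pr[U=d\mid U\ge d]=\eta_d$. For $\xi\in[0,\frac12]$, define
$$\mu(d)=\frac{1-\xi}{\prod_{e\le d}(1-\xi\eta_e)},\qquad Z=\sum_{d\le U}\eta_d\mu(d)-1.$$
Since $\mu(d)-\mu(d-1)=\xi\eta_d\mu(d)$, we have $\mu(U)=1+\xi Z$. Also
$$\mathbb E\mu(U)=\sum_d\Pr[U\ge d]\,\eta_d\mu(d)=1+\mathbb EZ.$$
Together these imply $\mathbb EZ=0$ and $\mathbb E\mu(U)=1$.

At $\xi=0$, the variable $-Z$ is the sum of the martingale differences $\mathbf 1[U\ge d](\mathbf 1[U=d]-\eta_d)$. Its variance is therefore $\nu=(1-\eta)\Pr[U<L]$, which can be made arbitrarily close to 1. For fixed $\eta$ and $L$, the variable $Z$ is uniformly bounded and $\mathbb EZ^2=\nu+O(\xi)$.

Now fix $\theta\in(0,\pi/2)$, and put
$$\Delta=\frac{\pi/2-\theta}p,\qquad c_j=\frac\Delta{2\sin(\theta+(j-1)\Delta)},\qquad\xi_j=1-\frac{c_{j+1}}{c_j}.$$
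Take independent lifetimes $U_1,\dots,U_p$, and define $\mu_j,Z_j$ using $\xi_j$. For large $p$, each $\xi_j$ lies in $[0,\frac12]$ and each $h_j=1-c_jZ_j$ is positive. Set
$$W=\prod_j\mu_j(U_j),\qquad H=\prod_jh_j,\qquad\beta=\max_j\ \mathbb E[h_j(1+Z_j)]\prod_{i<j}\mathbb E[h_i\mu_i(U_i)].$$

**Lemma 4.2 [Gap].** *With constants depending on $\eta,L,\theta$, we have $\mathbb E\sqrt W=1-O(1/p)$ and*
$$\mathbb E\sqrt W-\frac{\mathbb EH^{-1}+\beta}2\ge\frac{\nu(\pi/2-\theta)^2}{8p}-O(p^{-2}).$$

*Proof.* Both $c_j$ and $\xi_j$ are $O(1/p)$, and $c_j+\sum_{i<j}c_i\xi_i=c_1$ by telescoping. Independence and Taylor expansion give, up to $O(p^{-2})$,
$$\beta=1-\nu c_1,\qquad\mathbb EH^{-1}=1+\nu\sum_jc_j^2,\qquad\mathbb E\sqrt W=1-\frac\nu8\sum_j\xi_j^2.$$
Moreover, $\xi_j=\Delta\cot(\theta+(j-1)\Delta)+O(\Delta^2)$. Riemann sums give, to the same accuracy,
$$\sum_jc_j^2=\frac\Delta4\cot\theta,\qquad\sum_j\xi_j^2=\Delta\Big(\cot\theta-\frac\pi2+\theta\Big).$$
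The difference in the lemma is thus $\frac{\nu\Delta}8\big(2\csc\theta-2\cot\theta+\frac\pi2-\theta\big)+O(p^{-2})$, and $\csc\theta\ge\cot\theta$. □

Choose $\eta,L,\theta$ with $\nu(\pi/2-\theta)^2/8>\pi^2/32-\delta/2$, and then fix a large $p$.

### 4.2 Hard Streams

**The tree.** Let $N\ge2L$ and $N'=N-L+1$. Take a tree of depth $p$ in which each internal node $v$ has $N$ ordered *slots*, with $m$ children in each. A *pointer* $J(v,i)\in[m]$ marks one child in slot $i$. A leaf is *good* if its path uses only marked children. There are $N^p$ good leaves.

**A random fact.** Independently at each internal node, a fact draws a start $i_0$ uniformly from $\{0,\dots,N-L\}$. Its *age* at slot $i$ is $d=i-i_0$. Each child in that slot independently *hits* the fact with probability $\eta_d$ if $d\in[L]$, and with probability zero otherwise.

Consider an edge from depth $j-1$ to a child in slot $i$. Give it the factor $\mu_j(d)$ if the child hits the fact and no marked child in an earlier slot of the same node does. Otherwise give it the factor zero. The *weight* of a leaf is the product of the factors on its path.

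Exactly one good leaf has positive weight, and it is found by following the first marked hit at each node. The ages along this path are independent lifetimes $U_1,\dots,U_p$. This defines $W$ and $H$ for the fact, and $W$ is the weight of that leaf.

**Rules.** Let $k'=\lfloor k/N^p\rfloor$, and let $W_{\max}$ be the largest possible value of $W$. A rule is specified by:

- a leaf;
- at each ancestor, the pointers in the slots preceding the slot that leads to this leaf;
- a *version* in $[m]$ and a serial number in $[k']$.

The first two items determine a weight for each fact. Given these weights, each rule covers the fact independently with probability equal to its weight divided by $W_{\max}$.

Let $\sigma_\varphi$ be the probability that $\varphi$ covers a random fact, and put $\sigma_*=1/(W_{\max}N'^p)$. An edge has mean factor $\frac1{N'}\sum_d\Pr[U=d]\mu_j(d)$, summed over the ages in $[L]$ that are possible in its slot. Hence $\sigma_\varphi\le\sigma_*$, with equality if all slots on the path lie in $[L,N']$. Every slot admits some age, so $\sigma_\varphi\ge2\sigma$ for some $\sigma>0$ independent of $k$ and $m$.

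**The stream.** Choose all pointers, and one version per leaf, independently and uniformly. Visit the leaves depth first, in slot order. At each leaf, list the $k'$ rules with the chosen pointers and version. The listed rules at good leaves are *good*.

For a random fact $t$, define the normalized score
$$Q(\mathcal S)=\mathbb E\Big(\frac1{k\sigma_*^2}\sum_{\varphi\in\mathcal S\text{ covers }t}\sigma_\varphi\Big)^{1/2}.$$

**Lemma 4.3 [Scores].** *Take $N$ sufficiently large, and then $k$ sufficiently large. For every choice of pointers and versions, and every set $\mathcal S$ of at most $k$ streamed rules:*

1. *$Q(\mathcal S)\le1$;*
2. *if $\mathcal S$ has no good rule, then $Q(\mathcal S)\le(\mathbb EH^{-1}+\beta)/2$;*
3. *if $\mathcal S$ consists of all good rules, then $Q(\mathcal S)\ge\mathbb E\sqrt W-p^{-2}$.*

*Proof.* Let $T$ be the number of rules in $\mathcal S$ that cover the fact, divided by $k\sigma_*$. Then $Q(\mathcal S)\le\mathbb E\sqrt T$.

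(1) This follows from $\mathbb ET\le1$ and Jensen's inequality.

(2) Consider a leaf whose first unmarked child occurs at level $j$. If its weight is positive, the path defining $H$ agrees with its path at all earlier levels. Independence between nodes factors the expectation of $H$ times its weight.

Each level $i<j$ contributes at most $\mathbb E[h_i\mu_i(U_i)]/N'$. At level $j$, the unmarked hit is independent of the marked hits, given the start. This level contributes at most
$$\frac1{N'}\sum_d\eta_d\mu_j(d)\,\mathbb E\big[h_j\mathbf 1[U_j\ge d]\big]=\frac{\mathbb E[h_j(1+Z_j)]}{N'}.$$
Below level $j$, the two paths use disjoint nodes. Each later level contributes at most $1/N'$, since $\mathbb Eh_i=1$.

It follows that $\mathbb E[HT]\le\beta$. Now use $\sqrt T\le(H^{-1}+HT)/2$.

(3) With probability at least $1-2pL/N'$, the path defining $W$ uses only slots in $[L,N']$. Its rules then have $\sigma_\varphi=\sigma_*$. The number of them that cover the fact is binomial with parameters $k'$ and $W/W_{\max}$. So $T\to W(N'/N)^p$ in mean as $k\to\infty$, uniformly in $m$ and the pointers. Since $W$ is bounded independently of $N$, the claim follows. □

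**Realization as GFCs.** For fixed $p$ and $N$, there are at most $km^{O(1)}$ possible rules. Sample $O(k\log(km))$ independent facts as $\Gamma^+$.

Apply Hoeffding's inequality to every support, and to the bounded variable defining $Q(\mathcal S)$ for every set of at most $k$ possible rules. By a union bound, some sample makes all these errors smaller than any prescribed constant. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we can fix a sample in which all supports are at least $\sigma$ and every such set has diversity
$$\sigma_*\sqrt k\,\big(Q(\mathcal S)\pm p^{-2}\big).\tag{6}$$

Create a subject $v_t$ with label $x$ for each sampled fact. Create two objects $o,o'$ whose labels are similar to $y$ but not to each other. No other distinct labels are similar. The true facts are $(v_t,r,o)$, and the false facts are $(v_t,r,o')$, as the weak partial closed world assumption of [12] permits.

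Join every subject to both objects by edges labeled `near`. For each possible rule, create a node with its own label, and join $v_t$ to it by an edge labeled `has` exactly when the rule covers $t$. The rule's pattern has a `near` edge between the anchors and a `has` edge from the subject anchor to that label.

This pattern covers precisely the prescribed true facts and their false twins. Its significance is zero, so (6) is the whole score. We take the confidence threshold to be zero. The graph does not depend on the pointers or versions chosen for the stream.

### 4.3 Eliminating Passes

Label every node of a complete $m$-ary tree of depth $p$ independently and uniformly from $[m]$. Stream the labels in postorder. The *answer* is the label of the leaf reached by following labels from the root. We include a proof of the next bound, using the method of [7].

**Lemma 4.4 [Pass Elimination].** *A $p$-pass algorithm with $B$ bits finds the answer with probability at most $1/m+3\sqrt{2^pB/m}$. Its transitions may depend arbitrarily on the pass and the position.*

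*Proof.* Let $e_p(B)$ be the best success probability, so that $e_0(B)=1/m$. It suffices to show $e_p(B)\le e_{p-1}(2B)+\sqrt{B/m}$.

Fix the algorithm's coins. Write the stream as $T_1,\dots,T_m,J$, where $T_i$ lists the $i$th subtree and $J$ is the root label. Let $M_i$ be the state after $T_i$ in the first pass, and put $\Omega=(J,T_{<J},M_m)$. The chain rule for mutual information gives
$$I(T_J;\Omega)=\frac1m\sum_iI(T_i;M_m\mid T_{<i})\le B/m.$$
By Pinsker's inequality, making $T_J$ independent of $\Omega$ changes their joint law by at most $\sqrt{B/m}$ in total variation.

Given $(T_J,\Omega)$, the suffix $T_{>J}$ is uniform among the suffixes that take state $M_J$ to $M_m$. Its law depends on $T_J$ only through $M_J$.

We construct an algorithm for a tree $T$ of depth $p-1$. Its coins sample $\Omega$ and, for each possible $M_J$, one suffix from this law (an arbitrary one if none exists). The state at the end of the original first pass is determined by $\Omega$. The new algorithm simulates the remaining passes with $T$ in position $J$.

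On its first reading of $T$, it also computes $M_J$, which it retains in $B$ extra bits. This tells it which suffix to use in every simulated pass. When $p=1$, it answers directly from $\Omega$.

The simulation is exact when $(T,\Omega)$ has the original joint law, and the answer for the large tree is the answer for $T$. Independence therefore costs at most $\sqrt{B/m}$ in success probability. □

*Proof of Theorem 4.1.* Fix a slot sequence $(i_1,\dots,i_p)$. The nodes reached through these slots form an $m$-ary tree. Label a node $v$ at depth $j-1$ by $J(v,i_j)$, and label each leaf by its version. Condition on all other pointers and versions.

Under such a node $v$, the rules in slots before $i_j$ depend on none of these labels. The rules in slots after $i_j$ depend only on the label of $v$, and they follow all subtrees of slot $i_j$. The rule stream can thus be generated while reading the labels in postorder.

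With $p\lceil\log_2m\rceil$ extra bits, we can follow one pointer per pass and identify the good leaf of this slot sequence. Any returned rule at that leaf reveals its version, because only streamed rules may be returned. By Lemma 4.4 and a union bound, a $B$-bit algorithm returns some good rule with probability at most
$$N^p\Big(\frac1m+3\sqrt{2^p(B+p\lceil\log_2m\rceil)/m}\Big).$$
This is at most $p^{-2}$ when $B\le cm$, for small enough $c$ and large enough $m$.

Lemma 4.3 and (6) now give
$$\frac{\mathbb E\,\mathsf{cov}(\mathcal S)}{\sigma_*\sqrt k}\le\frac{\mathbb EH^{-1}+\beta}2+2p^{-2},\qquad\frac{\mathrm{OPT}}{\sigma_*\sqrt k}\ge\mathbb E\sqrt W-2p^{-2}.$$
The second bound holds for every stream. The first holds on average, and hence for some stream. Lemma 4.2 and the choice of $\eta,L,\theta$ complete the proof. □

## 5 CONCLUSION

For large $k$, in the worst case over positive support thresholds, small-memory selection of GFCs in $p$ passes loses a fraction $(\pi^2/32+o(1))/p$ of the optimum. Equivalently, $(\pi^2/32+o(1))/\epsilon$ passes are necessary and sufficient for ratio $1-\epsilon$ in this regime.

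The result is asymptotic, and our requirement on $k$ is far above the values used in the experiments of [12]. The lower bound does not address a fixed $\sigma$ with $p\to\infty$. Nor does it apply to the rounded score of [12], which gives our hard rules positive significance. We leave these two cases open, together with the exact optimal ratio for each fixed $p\ge2$.
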